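# Self-Duality without Skew-Symmetry in Higher-Order Multiobjective Symmetric Programs over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-duality of symmetric dual programs is usually obtained by assuming that the kernel is skew-symmetric. We ask whether this assumption is necessary, up to a linear change of variables, for the higher-order nondifferentiable multiobjective programs of Kailey and Sonali. The rank of a self-dual pair is the least order of a linear substitution exchanging its primal and dual data, so that rank 2 means skew-symmetry. A pair is called regular if a fixed weighted kernel has, at the origin, a positive definite Hessian in the first variable and a negative definite Hessian in the second. We prove that the ranks of regular self-dual pairs over a cone $C$ are exactly the numbers $2^{a+1}$ for which $C$ has a linear automorphism of order $2^a$. A regular pair is self-dual if and only if the direct sum of two copies of it can be made skew-symmetric. For regular pairs with quadratic functions and support functions of ellipsoids, the largest rank is $2^{\lfloor\log_2 n\rfloor+1}$ over $R^n_+$, is $4$ over second-order cones, and is $3^{d/2+o(d)}$ over the cone of positive semidefinite $d\times d$ matrices. Without regularity the rank can be infinite.

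*2020 Mathematics Subject Classification.* 90C29; 90C46; 49N15

*Keywords.* Multiobjective programming, Symmetric duality, Self-duality, Skew-symmetry, Cones, Support functions

## 1. Introduction

A mathematical program is self-dual when its dual can be rewritten as the program itself. For the symmetric dual programs of Dantzig et al. [4], Mond and Cottle [11] showed that this happens if the kernel satisfies $f(x,y)=-f(y,x)$. Skew-symmetry has since been the standard hypothesis for self-duality. Kim et al. [10] established self-duality relations for second-order multiobjective programs with cone constraints. Kailey and Sonali [9] formulated a higher-order multiobjective pair with arbitrary cones and support functions. They proved it self-dual when the two cones coincide, the two compact sets coincide and the functions are skew-symmetric.

These conditions are sufficient. The converse question does not seem to have been asked: *if a linear change of variables turns the dual into the primal, is there a change of variables that makes the data skew-symmetric?* Since the model of [9] allows arbitrary cones, one may also ask how the answer depends on the cone.

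The closest earlier work is in combinatorial geometry. Grünbaum and Shephard [6] asked whether every self-dual polyhedron has a self-duality of order two. Jendroľ [8] gave a counterexample, and Ashley et al. [1] studied the least order of a self-duality, called the rank. We borrow this term, together with the observation that a finite rank is a power of two. A different distinction, between cones isomorphic to their duals and cones self-dual for some inner product, is discussed by Gouveia and Lourenço [5]. These works do not treat dual programs.

In this paper, we answer the question for regular pairs. This class contains every twice continuously differentiable kernel with the usual definite Hessians. Theorem 3.1 determines all ranks that occur over a given cone, by examples whose rank cannot be lowered even by nonlinear substitutions. In particular, self-duality always comes from skew-symmetry exactly when the cone has no linear automorphism of order two. Theorem 4.1 computes the rank from the indecomposable summands. It follows that skew-symmetry becomes necessary and sufficient once the pair is doubled (Theorem 4.2). Theorem 5.1 shows that, for quadratic data, the largest rank grows linearly over orthants, is bounded over second-order cones, and grows exponentially with exact base $\sqrt3$ over semidefinite cones.

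Several ideas in the proofs are classical. The use of third derivatives to obtain unique decompositions goes back to Harrison's work on forms of higher degree [7]. Quadratic summands are treated by the Frobenius–Schur argument from representation theory. The semidefinite lower bound adapts Brauer's addition chains [3], and the upper bound controls denominators by determinants, in the spirit of rectification arguments [2].

## 2. Notations and preliminaries

Throughout, $K$ is a closed convex pointed cone with $R^k_+\subseteq K$, and $e_k=(1,\dots,1)^T$. We fix $\lambda^0\in\operatorname{int}K^*$ with $e_k^T\lambda^0=1$. The positive polar of a cone $C$ is $C^*$, and $\operatorname{Aut}(C)$ is the group of invertible linear maps carrying $C$ onto itself. The support function of a compact convex set $E$ is $S(x|E)$. The set $E$ is an *ellipsoid* if $S(x|E)=b^Tx+(x^TQx)^{1/2}$ with $Q$ positive semidefinite. Single points are included.

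We write $L^n$ ($n\ge2$) for the second-order cone in $R^n$ and $\mathbb S^d_+$ for the cone of real positive semidefinite $d\times d$ matrices. The automorphisms of $R^n_+$ are the products of permutation matrices and positive diagonal matrices. The automorphisms of $\mathbb S^d_+$ are the congruences $X\mapsto GXG^T$ with $G$ invertible [12].

For $N=2^a\ge2$, define $s:Z/NZ\to Z$ by
$$s(j)=2j-N-1,\qquad j=1,\dots,N.$$
This function is injective, never vanishes, has sum zero and is largest at $j\equiv0$. It satisfies $s(1-j)=-s(j)$.

**Lemma 2.1.** *Let $\alpha,\beta$ be permutations of $Z/NZ$ with $s(\alpha(l)-\beta(j))=-s(j-l)$ for all $j,l$. Then $\alpha\beta$ has order $N$. One such pair is $\alpha(l)=l+1$, $\beta(j)=j$.*

*Proof.* By injectivity, the condition says that $\alpha(l)-\beta(j)=1+l-j$. Hence $\beta(j)=j+c$ and $\alpha(l)=l+1+c$ for some $c$. So $\alpha\beta$ is translation by the odd number $2c+1$. □

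The *2-part* of a nonzero integer is the largest power of two dividing it. Hadamard's inequality alone would give the next lemma with base 4 in place of 3.

**Lemma 2.2.** *Let $r\ge1$, let $\mathcal A\subset Z^r$ consist of vectors with $\|a\|_1\le4$, and let $t\in R^r$ satisfy $a^Tt\in\frac14Z$ for all $a\in\mathcal A$. Then there are a positive multiple $M$ of $4$, with 2-part at most $16r3^r$, and $t'\in M^{-1}Z^r$ such that $a^Tt'=a^Tt$ for all $a\in\mathcal A$.*

*Proof.* We may assume that the vectors of $\mathcal A$ are linearly independent, and we regard them as rows of a matrix. Form a multigraph on the columns as follows. A row whose only nonzero entry is $\pm3$ or $\pm4$ is a loop. A row with nonzero entries $\pm3,\pm1$ is an edge joining the two columns. All other rows have entries of modulus at most 2 and are called small. By independence, no component has more edges and loops than vertices. So each component is a tree or contains exactly one cycle, possibly a loop.

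A component with a cycle gives a nonsingular square matrix. Expanding along leaves shows that its determinant is, up to sign and a power of 3, equal to $1$, $4$ or $3^l\pm1$ with $0\le l\le r$. The 2-part of $3^l+1$ is at most 4, and that of $3^l-1$ is at most $4l$ for $l\ge1$. By Cramer's rule, the coordinates of $t$ on all these components lie in $M_0^{-1}Z$, for a multiple $M_0$ of 4 with 2-part at most $16r$.

Keep these coordinates, and delete these components' columns, edges and loops. The remaining rows are still independent, and the remaining equations have right sides in $M_0^{-1}Z$. It suffices to find a nonzero maximal minor $\delta$ of the remaining matrix with $|\delta|\le3^r$. Cramer's rule then gives $t'$ with $M=M_0|\delta|$.

Let $T$ be a tree with $e_T\ge0$ edges. Deleting column $i$ from its edge matrix leaves the determinant $\pm3^{c_i}$, where $c_i$ counts the edges whose entry $\pm3$ lies at the end farther from $i$. At most one $i$ has $c_i=e_T$, since two roots orient the path between them oppositely. The signed minors form a vector $3^{e_T}v_T$ spanning the null space of the edge matrix. Thus at most one entry of $v_T$ has modulus 1, and the others have modulus at most $1/3$. For a small row $a$ this gives
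$$|a^Tv_T|\le\tfrac83,\qquad\sum_T|a^Tv_T|\le4,$$
and therefore
$$\sum_T(a^Tv_T)^2\le\left(\tfrac83\right)^2+\left(\tfrac43\right)^2<9.\tag{1}$$

The matrix $(a^Tv_T)$, indexed by small rows and trees, has independent rows. Select trees giving a nonsingular square submatrix $F$ with all these rows, and delete one column $i(T)$ from every other tree. The resulting maximal minor is
$$\delta=\pm\det F\prod_{T\text{ selected}}3^{e_T}\prod_{T\text{ not selected}}3^{c_{i(T)}}.$$
Indeed, the unselected trees factor out as square blocks. What remains is alternating and multilinear in the small rows modulo the edge rows, so it is a multiple of $\det F$. The factor is found by taking unit vectors as small rows. By (1) and Hadamard's inequality, $|\delta|\le3^r$. □

## 3. Problem Formulation

A *pair* $\mathcal X$ consists of the following data:

(i) closed convex cones $C_1\subseteq R^n$ and $C_2\subseteq R^m$ with nonempty interiors;

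(ii) nonempty compact convex sets $E\subset R^n$ and $D\subset R^m$;

(iii) differentiable functions $f_i(x,y)$, $g_i(x,y,q)$, $h_i(x,y,p)$, $i=1,\dots,k$, defined for all $x,q\in R^n$ and $y,p\in R^m$ and vanishing at the origin.

These data define the programs of [9]. In both, $\lambda\in\operatorname{int}K^*$ and $\lambda^Te_k=1$.

**Primal Problem (PP)**
$$K\text{-minimize}\quad f(x,y)+\Big(S(x|E)+\sum_i\lambda_i\big[h_i-p_i^T\nabla_{p}h_i-y^T(\nabla_yf_i+\nabla_{p}h_i)\big]\Big)e_k$$
$$\text{subject to}\quad z-\sum_i\lambda_i(\nabla_yf_i+\nabla_{p}h_i)\in C_2^*,\qquad z\in D,\quad x\in C_1.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad f(u,v)+\Big(-S(v|D)+\sum_i\lambda_i\big[g_i-q_i^T\nabla_{q}g_i-u^T(\nabla_xf_i+\nabla_{q}g_i)\big]\Big)e_k$$
$$\text{subject to}\quad w+\sum_i\lambda_i(\nabla_xf_i+\nabla_{q}g_i)\in C_1^*,\qquad w\in E,\quad v\in C_2.$$

The functions are evaluated at $(x,y,p_i)$ in (PP) and at $(u,v,q_i)$ in (DP).

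**Definition 3.1.** A *self-duality* of $\mathcal X$ is a map $\sigma(x,y)=(Ay,Bx)$, with $A,B$ linear and invertible, such that
$$AC_2=C_1,\quad BC_1=C_2,\quad A^TE=D,\quad B^TD=E,\quad f(Ay,Bx)=-f(x,y),$$
$$g_i(Ay,Bx,Ap)=-h_i(x,y,p),\qquad h_i(Ay,Bx,Bq)=-g_i(x,y,q).$$
The pair is *self-dual* if it has a self-duality. Its *rank* is the least order of a self-duality, possibly $\infty$.

Given $\sigma$, substitute $u=Ay$, $v=Bx$, $q_i=Ap_i$ and $z=A^Tw$. The chain rule gives $A^T\nabla_xf_i(u,v)=-\nabla_yf_i(x,y)$ and $A^T\nabla_qg_i=-\nabla_ph_i$. Also $A^TC_1^*=C_2^*$. So the constraints of (DP) become those of (PP), and the objective changes sign.

**Remark 3.1.** (i) The rank is 2 exactly when a linear change of the variable $y$ puts the pair in the *skew-symmetric form*
$$C_1=C_2,\quad D=E,\quad f(x,y)=-f(y,x),\quad h_i(x,y,p)=-g_i(y,x,p).$$
Indeed, such a change makes $B=I$, and then $\sigma^2=I$ means $A=I$. The self-dual pairs of [9, Section 4] have this form, with $h=g$.

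(ii) For the *Taylor terms* $g_i=\frac12q^T\nabla_{xx}f_i\,q$ and $h_i=\frac12p^T\nabla_{yy}f_i\,p$, the conditions on $g,h$ follow from the condition on $f$.

**Definition 3.2.** The pair is *regular* if $f$ is twice continuously differentiable near the origin and
$$H_1=\nabla_{xx}\big((\lambda^0)^Tf\big)(0,0),\qquad H_2=-\nabla_{yy}\big((\lambda^0)^Tf\big)(0,0)$$
are positive definite. We then give $V=R^n\times R^m$ the Euclidean norm $(x^TH_1x+y^TH_2y)^{1/2}$.

Differentiating $f(0,Bx)=-f(x,0)$ and $f(Ay,0)=-f(0,y)$ twice shows that every self-duality of a regular pair is an isometry of $V$.

**Definition 3.3.** The pair is *convex* if, for each $i$, the functions $g_i$ and $-h_i$ are positive semidefinite quadratic forms in $q$ and $p$ alone, $f_i(\cdot,y)-g_i(\cdot)$ is convex, and $f_i(x,\cdot)-h_i(\cdot)$ is concave.

For a convex pair,
$$f_i(x,v)-f_i(u,v)-g_i(q)+q^T\nabla g_i(q)-(x-u)^T[\nabla_xf_i(u,v)+\nabla g_i(q)]\ \ge\ g_i(x-u-q)\ \ge\ 0,$$
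and similarly in the second variable. So convex pairs satisfy the higher-order $K$-$\eta$-convexity hypotheses of the weak duality theorem in [9], with $\eta(x,u)=x-u$.

In all examples, $E=D=\{0\}$ and $f=f_0e_k$ for a scalar kernel $f_0$. The functions $g,h$ are the Taylor terms unless stated otherwise.

**Example 3.1.** Let $C_1=C_2=R^2_+$ and
$$f_0=\tfrac12|x|^2+(x_1-x_2)(y_1-y_2)-\tfrac12|y|^2.$$
The map $(x,y)\mapsto((y_2,y_1),x)$ is a self-duality of order 4. After any linear change of $y$, the matrix of the bilinear term still has matrix rank one, so it is not skew-symmetric. Hence this pair is self-dual but has no skew-symmetric form.

**Theorem 3.1.** *(Ranks over a Cone) Let $C\subseteq R^n$ be a closed convex cone with nonempty interior.*

(I) *Every regular self-dual pair with $C_1=C$ has rank $2^{a+1}$, where $2^a$ is the order of an element of $\operatorname{Aut}(C)$.*

(II) *If $\operatorname{Aut}(C)$ has an element of order $2^a$, there is a regular convex pair of rank $2^{a+1}$ with $C^\infty$ functions and $C_1=C_2=C$. For this pair, if $A,B:C\to C$ are arbitrary bijections with $f(Ay,Bx)=-f(x,y)$ on $C\times C$, then $(x,y)\mapsto(Ay,Bx)$ has order at least $2^{a+1}$.*

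*In particular, every regular self-dual pair over $C$ has a skew-symmetric form if and only if $\operatorname{Aut}(C)$ has no element of order two.*

*Proof.* (I) Let $\sigma$ be a self-duality. Its odd powers are self-dualities, and its even powers preserve the two factors of $V$. The closure of the group generated by $\sigma$ is a compact abelian Lie group, so its elements of finite order are dense. The elements that exchange the two factors form a nonempty open subset. They are limits of odd powers of $\sigma$, and hence are self-dualities. Thus the rank is finite.

Take a self-duality of least order. This order is even, say $2^{a+1}j$ with $j$ odd. The $j$th power is a self-duality of order $2^{a+1}$, so $j=1$. Its square is $(AB,BA)$, and $BA$ is conjugate to $AB$. So $AB\in\operatorname{Aut}(C)$ has order $2^a$.

(II) For $a=0$, take $f_0=\frac12|x|^2-\frac12|y|^2$. Now let $U\in\operatorname{Aut}(C)$ have order $N=2^a\ge2$, and choose coordinates in which $U$ is orthogonal. Since $C$ has interior points, there is $x_0\in C$ for which the points $x_j=U^jx_0$, $j\in Z/NZ$, are distinct.

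Choose smooth functions $b_j(x)=b_0(U^{-j}x)$ with disjoint compact supports not containing $0$, such that $0\le b_j\le1$ and $b_j(x)=1$ exactly at $x=x_j$. Put
$$f_0(x,y)=\tfrac12|x|^2-\tfrac12|y|^2+\epsilon\sum_{j,l}s(j-l)b_j(x)b_l(y),\qquad g_i=\tfrac14|q|^2,\qquad h_i=-\tfrac14|p|^2.$$
For small $\epsilon>0$ the pair is regular and convex. Since $s(1-j)=-s(j)$, the map $(x,y)\mapsto(Uy,x)$ is a self-duality of order $2N$.

We next recover the points $x_j$ from $f_0$ alone. Work in the space of real functions on $C$ modulo constants. Call $x\in C$ *extreme* if the class of $f_0(x,\cdot)$ is an extreme point of the convex hull of all such classes. Up to a translation and the factor $\epsilon$, this class is
$$\sum_jb_j(x)r_j,\qquad\text{where}\quad r_j=\sum_ls(j-l)b_l,\quad\sum_jr_j=0.$$
The convex hull is therefore that of the $r_j$. The functional $\psi\mapsto\psi(x_j)-\psi(0)$ has the value $s(i-j)$ at $r_i$, which is largest only for $i=j$. So the $r_j$ are distinct extreme points. If $x$ is none of the $x_j$, its class is $\tau r_j$ for some $j$ and some $0\le\tau<1$. This is a convex combination of all the $r_i$ with positive weights. Thus the extreme points $x$ are exactly the $x_j$.

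Define extreme points $y$ in the same way, using $f_0(\cdot,y)$. Let $A,B$ be bijections as in the statement. The linear bijection $\psi\mapsto-\psi\circ A$ carries $f_0(\cdot,Bx)$ to $f_0(x,\cdot)$. So $B$ maps the extreme points $x$ onto the extreme points $y$, and likewise $A$ maps the latter onto the former. The case $(A,B)=(U,I)$ shows that the extreme points $y$ are also the $x_j$.

Hence $Ax_l=x_{\alpha(l)}$ and $Bx_j=x_{\beta(j)}$ for permutations $\alpha,\beta$. Since $f_0(x_j,x_l)=\epsilon s(j-l)$, Lemma 2.1 shows that $AB$ has order at least $N$. An odd power of $(x,y)\mapsto(Ay,Bx)$ is never the identity, because its first component depends only on $y$. So this map has order at least $2N$. □

The following conic linear program shows that regularity cannot be dropped from (I).

**Example 3.2.** Let $C_1=C_2\subset R^3$ be the closed convex cone generated by the points $(2^j,2^{-j},1)$, $j\in Z$, and let
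$$f_0=x_3-y_3+x_1y_2-2x_2y_1.$$
In a self-duality, $A$ and $B$ preserve the cone and the third coordinate. So they preserve the infinite polygon with vertices $(2^j,2^{-j},1)$ and act on its vertices by maps $j\mapsto\pm j+c$. Each is therefore a power of $U=\operatorname{diag}(2,\frac12,1)$, possibly composed with the exchange of the first two coordinates.

If exactly one of them involves the exchange, then $f_0(Ay,Bx)$ contains $x_1y_1$. If both do, its coefficient of $x_1y_2$ is positive. Both cases are impossible. Hence $A=U^b$ and $B=U^c$, and the condition on $f_0$ reduces to $b=c+1$. The pair is self-dual, but $AB=U^{2c+1}$ always has infinite order.

## 4. Self-duality and skew-symmetry

The *direct sum* $\mathcal X\oplus\mathcal X'$ has variables $(x,x')$ and $(y,y')$. Its functions are the sums of the corresponding functions, and its cones and compact sets are the Cartesian products. To study direct sums, we put all the data on the same footing.

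**Definition 4.1.** A *system* is a Euclidean space $V$ with a finite list of continuous functions $\phi_j:V\times V\to R$, vanishing at $0$, and signs $\varepsilon_j=\pm1$. The first function is $(\xi,\xi')\mapsto\langle\Gamma\xi,\xi\rangle$, where $\Gamma$ is a symmetric involution, and its sign is $-1$. Isomorphisms are linear isometries, acting on both copies of $V$, that match the lists. The *dual* $Y^*$ of a system $Y$ has the functions $\varepsilon_j\phi_j$. A *self-duality* is a linear isometry $\sigma$ with $\phi_j\circ\sigma=\varepsilon_j\phi_j$ for all $j$.

A regular pair gives a system. With $\xi=(x,y)$ and $\xi'=(q,p)$, its functions are
$$\begin{aligned}&\text{sign }-1:&&x^TH_1x-y^TH_2y,\qquad f_i,\qquad g_i+h_i;\\&\text{sign }+1:&&g_i-h_i,\qquad\operatorname{dist}(\xi,C_1\times C_2)^2,\qquad S(x|E)+S(y|D).\end{aligned}\tag{2}$$
An isometry reversing the first function exchanges the two factors of $V$. So the pair and its system have the same self-dualities. Direct sums of pairs give orthogonal sums of systems. As in Theorem 3.1(I), the rank of a nonzero self-dual system is one of $2,4,8,\dots$.

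A subspace with orthogonal projection $P$ is a *summand* if
$$\phi_j(\xi,\xi')=\phi_j(P\xi,P\xi')+\phi_j(\xi-P\xi,\xi'-P\xi')\quad\text{for all }j,\xi,\xi'.$$
It is *quadratic* if the restrictions of all $\phi_j$ to it are polynomials of degree at most two.

**Lemma 4.1.** *Every system is an orthogonal sum of minimal nonzero summands. The nonquadratic ones are the same subspaces in every such decomposition.*

*Proof.* Consider all convolutions $\psi$ of the $\phi_j$ with smooth compactly supported functions. The Hessian of $\psi$ at any point has four blocks, each an operator on $V$. Let $\mathcal T$ be the set of all these blocks. It is closed under transposition.

A projection $P$ defines a summand exactly when the mixed second derivatives of every $\psi$ vanish for the corresponding splitting of $V\times V$. This says that $P$ commutes with $\mathcal T$. So the summands are the $\mathcal T$-invariant subspaces, and $V$ is an orthogonal sum of minimal ones $V_i$, with projections $P_i$.

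Suppose that $V_i$ is not quadratic. Then the derivative of some Hessian block, at some point and in some direction of $V_i\times V_i$, is an operator $T'\ne0$. Since $\psi$ is a sum of functions on the separate summands, $T'=P_iT'P_i$. Let $P$ be the projection onto any summand. It commutes with $T'$, so for $l\ne i$,
$$T'P_iPP_l=PT'P_l=0.$$
The range of $P_iPP_l$ is thus a proper invariant subspace of $V_i$, and so it is zero. Hence $P$ commutes with $P_i$, and by minimality it is $0$ or $I$ on $V_i$. Applying this to the projections of a second decomposition shows that $V_i$ lies in one of its members, and therefore equals it. □

Let $V_0$ be the sum of the quadratic members. By Lemma 4.1, it does not depend on the decomposition. On $V_0$ each function has the form
$$\langle b,\xi\rangle+\langle b',\xi'\rangle+\langle T\xi,\xi\rangle+\langle T'\xi,\xi'\rangle+\langle T''\xi',\xi'\rangle,$$
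with $T,T''$ symmetric. Give these vectors, these operators and their transposes the sign of the function. An isometry of $V_0$ is a self-duality exactly when
$$\sigma T=\varepsilon_TT\sigma,\qquad\sigma b=\varepsilon_bb\tag{3}$$
for all these operators $T$ and vectors $b$.

**Definition 4.2.** The *constituents* of a system are the members of a decomposition into minimal summands, with the linear terms erased in the quadratic ones. The number of constituents isomorphic to $Y$ is $\mu(Y)$. An *odd moment* is a number $\langle T_1\cdots T_lb,b'\rangle$, $l\ge0$, formed from any of the above operators and vectors whose signs have product $-1$.

The numbers $\mu(Y)$ are well defined. For nonquadratic $Y$ this is Lemma 4.1. Quadratic constituents are irreducible modules over the operators $T$, so the Jordan–Hölder theorem applies. A module isomorphism $J$ between two of them is a multiple of an isometry, because the eigenspaces of $J^TJ$ are invariant. Both the multiplicities and the odd moments are additive under direct sums.

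**Theorem 4.1.** *(Rank Criterion) Let $\rho\ge2$ be a power of two. A system, and in particular a regular pair, has a self-duality with $\sigma^\rho=I$ if and only if*

(i) *all odd moments vanish,*

(ii) *$\mu(Y)=\mu(Y^*)$ for every constituent $Y$, and*

(iii) *$\mu(Y)$ is even for every self-dual constituent $Y$ of rank greater than $\rho$.*

*Moreover, a self-dual quadratic constituent has rank $2$ or $4$.*

*Proof.* A self-duality carries each summand onto a summand isomorphic to its dual. So (ii) is necessary, and every self-duality preserves $V_0$ and $V_0^\perp$. We treat these subspaces separately.

*Step 1: the subspace $V_0^\perp$.* Let $\sigma^\rho=I$, and let $Y$ be self-dual with $\mu(Y)$ odd. By Lemma 4.1, $\sigma$ permutes the copies of $Y$. All cycle lengths are powers of two, so some copy is mapped to itself. Hence $Y$ has rank at most $\rho$, which proves (iii).

Conversely, exchanging the two summands is a self-duality of $Y\oplus Y^*$ of order two. Under (ii) and (iii), the constituents can be grouped into such sums and single self-dual constituents of rank dividing $\rho$. This gives a self-duality with $\sigma^\rho=I$.

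*Step 2: the subspace $V_0$ when there are no linear terms.* Sufficiency follows as in Step 1. Let $Y$ be a constituent with a self-duality $\tau$. Both $\tau+\tau^T$ and $\tau-\tau^T$ satisfy the operator relations in (3), and at least one is nonzero. If $J$ is any nonzero symmetric or antisymmetric solution of these relations, then $J^TJ$ commutes with all $T$ and is a positive scalar. A multiple of $J$ is then a self-duality, with square $I$ in the symmetric case and $-I$ in the antisymmetric case. So $Y$ has rank 2 or 4, and in rank 4 there is no nonzero symmetric solution.

It remains to prove (iii) for $\rho=2$. Let $\sigma^2=I$, so that $\sigma$ is symmetric, and let $Y$ have rank 4. The sum of all summands isomorphic to $Y$ is invariant under $\sigma$. Let $W$ be one of them, with projection $P$. Then $P\sigma P$ is a symmetric solution of the relations on $W$, so it vanishes. Thus $\sigma W\perp W$. The subspace $W\oplus\sigma W$ and its orthogonal complement are invariant under $\sigma$ and all $T$. Removing this subspace and repeating shows that $\mu(Y)$ is even.

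*Step 3: the subspace $V_0$ in general.* Let $V_+$ and $V_-$ be the spans of the vectors $T_1\cdots T_lb$ with total sign $+1$ and $-1$, respectively. By (3), a self-duality is $I$ on $V_+$ and $-I$ on $V_-$. So $V_+\perp V_-$, which is (i). It remains a self-duality when the linear terms are erased, so Step 2 gives (iii).

Conversely, assume (i)–(iii). Then $V_+\oplus V_-$ is a summand, and the map equal to $\pm I$ on $V_\pm$ is a self-duality of it with square $I$. By the necessity just proved, this summand satisfies (ii) and (iii) with $\rho=2$. Subtracting multiplicities, its orthogonal complement in $V_0$ satisfies (ii) and (iii) with the given $\rho$. That complement has no linear terms, so Step 2 applies. □

**Theorem 4.2.** *(Skew-Symmetry after Doubling) For a regular pair $\mathcal X$, the following are equivalent:*

(i) *$\mathcal X$ is self-dual;*

(ii) *$\mathcal X\oplus\mathcal X$ has a skew-symmetric form;*

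(iii) *the direct sum of some positive number of copies of $\mathcal X$ is self-dual.*

*Furthermore, if $\mathcal Z$ is a regular skew-symmetric pair, then $\mathcal X\oplus\mathcal Z$ is self-dual if and only if $\mathcal X$ is, and the two then have the same rank.*

*Proof.* By Theorem 4.1 with $\rho$ large, self-duality is equivalent to its conditions (i) and (ii). These are unaffected when all moments and multiplicities are multiplied by a positive integer. In $\mathcal X\oplus\mathcal X$ all multiplicities are even, so its condition (iii) holds with $\rho=2$. This proves the equivalence.

The pair $\mathcal Z$ satisfies all three conditions of Theorem 4.1 for every $\rho$. By additivity, each of them holds for $\mathcal X\oplus\mathcal Z$ exactly when it holds for $\mathcal X$. □

## 5. Quadratic pairs

A pair is *quadratic* if all $f_i,g_i,h_i$ are polynomials of degree at most two and $E,D$ are ellipsoids. This covers quadratic programs with square root terms. Let $\rho_2(C)$ be the supremum of the ranks of regular self-dual quadratic pairs with $C_1=C_2=C$.

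**Theorem 5.1.** *(Largest Quadratic Rank) For every $k$ and $K$,*

(I) $\rho_2(R^n_+)=2^{\lfloor\log_2n\rfloor+1}$;

(II) $\rho_2(L^n)=4$ *for all* $n\ge2$;

(III) $\rho_2(\mathbb S^d_+)\le8d\,3^{d/2}$, *and* $\rho_2(\mathbb S^d_+)=3^{d/2+o(d)}$ *as* $d\to\infty$.

*All the lower bounds are obtained with convex pairs.*

*Proof.* (I) An automorphism of $R^n_+$ of finite order has the same order as its underlying permutation. If this order is a power of two, it is at most $n$. So Theorem 3.1 gives the upper bound.

The case $n=1$ is clear. For $n\ge2$, let $N=2^{\lfloor\log_2n\rfloor}$ and
$$f_0=\tfrac12|x|^2-\tfrac12|y|^2+\sum_{j,l=1}^Ns(j-l)x_jy_l.\tag{4}$$
In a self-duality, $A$ and $B$ are orthogonal automorphisms of $R^n_+$, hence permutation matrices. Since $s$ never vanishes, they permute the first $N$ coordinates. By Lemma 2.1, the rank is $2N$.

(II) Write $S(x|E)=b_1^Tx+(x^TQ_1x)^{1/2}$ and $S(y|D)=b_2^Ty+(y^TQ_2y)^{1/2}$. Separating odd and even parts shows that, without changing the self-dualities, the last function in (2) can be replaced by
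$$b_1^Tx+b_2^Ty\qquad\text{and}\qquad x^TQ_1x+y^TQ_2y,\tag{5}$$
both of sign $+1$.

Each $C_j$ determines, up to a positive factor, a quadratic form $\Lambda_j$ of signature $(1,n-1)$ that is nonnegative exactly on $C_j\cup(-C_j)$. Normalize it so that its positive eigenvalue, for the inner product of $V$, is 1. Let $c_j\in C_j$ be the corresponding unit eigenvector. An isometry carries one cone onto the other exactly when it matches these forms and these vectors. So the squared distance in (2) can be replaced by $\Lambda_1(x)+\Lambda_2(y)$ and $\langle c_1,x\rangle+\langle c_2,y\rangle$, both of sign $+1$.

All functions in the resulting system have degree at most two. By Theorem 4.1, its rank is at most 4.

For the lower bound, let the first coordinate be the axis of $L^n$ and take $f_0=\frac12|x|^2+x_2y_2-\frac12|y|^2$. A self-duality is given by $B=I$ and the reflection $A$ changing the sign of the second coordinate. As in Example 3.1, there is no skew-symmetric form.

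(III) *Upper bound.* By Theorem 3.1, there is a self-duality of finite order. Then $AB$ is congruence by a matrix $G$ some power of which is $\pm I$. So $G$ is similar to
$$\operatorname{rot}(4\pi t_1)\oplus\dots\oplus\operatorname{rot}(4\pi t_r)\oplus J,$$
where $\operatorname{rot}$ denotes a plane rotation, $r\le d/2$, and $J$ is diagonal with entries $\pm1$. Put
$$A_t=\bigoplus_j\operatorname{rot}(2\pi t_j)\oplus J,\qquad B_t=\bigoplus_j\operatorname{rot}(2\pi t_j)\oplus I,\qquad W_t=\begin{pmatrix}0&A_t\\B_t&0\end{pmatrix}.$$
Change the first variable by an automorphism of the cone so that $AB$ is congruence by $A_tB_t$. Then change the second so that $B$ is congruence by $B_t$. The self-duality becomes
$$\sigma_t:\operatorname{diag}(X,Y)\mapsto W_t\operatorname{diag}(X,Y)W_t^T.$$
If $r=0$, its order is at most 4, so assume $r\ge1$.

For any $t'\in R^r$, the map $\sigma_{t'}$ exchanges the cones. It is a self-duality exactly when it multiplies the polynomials $f_i$, $g_i\pm h_i$ and (5) by their signs. Extend these polynomials to symmetric $2d\times2d$ matrices by ignoring the off-diagonal blocks.

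The matrices $W_{t'}$ have a complex eigenbasis independent of $t'$, with eigenvalues among $\pm e^{\pm2\pi it'_j}$, $\pm1$ and $\pm i$. Express the polynomials in this basis. Congruence by $W_{t'}$ multiplies each monomial of degree at most two by a product of at most four eigenvalues. This product is $i^be^{2\pi i\,a^Tt'}$, where $b\in Z$ and $a\in Z^r$ depend only on the monomial, and $\|a\|_1\le4$.

Let $\mathcal A$ be the set of vectors $a$ belonging to the monomials that occur. Since $\sigma_t$ is a self-duality, $a^Tt\in\frac14Z$ on $\mathcal A$. Take $t'$ and $M$ from Lemma 2.2. Then $\sigma_{t'}$ is also a self-duality, and $W_{t'}^M=I$. A suitable odd power of $\sigma_{t'}$ has order at most $16r3^r\le8d\,3^{d/2}$.

*Lower bound.* Let $N\ge16$ be a power of two. By a *chain* we mean integers
$$c_0=0,\quad c_1=1,\quad c_2=2,\quad c_3=3,\quad\dots,\quad c_r=N/4$$
with relations $c_l=c_{l_1}+c_{l_2}+c_{l_3}$ for $l\ge2$, where $l_1,l_2,l_3<l$ and at most one of these indices is $0$. We use the indices $(0,1,1)$ for $l=2$ and $(1,1,1)$ for $l=3$. We claim that a chain with $2r+1\le d$ gives a pair of rank $2N$.

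Write $v\in R^d$ as $(z_0,z_1,\dots,z_r,v')$, with $z_0$ real, $z_1,\dots,z_r$ complex and $v'\in R^{d-2r-1}$. Define
$$\theta(v)=\sum_{j=1}^rj|z_j|^2+(r+1)|v'|^2,$$
$$\kappa(v)=|v|^2\theta(v)+\sum_{l=2}^r\operatorname{Re}(z_{l_1}z_{l_2}z_{l_3}\bar z_l)+\operatorname{Re}(z_r^4)+\operatorname{Im}(z_1z_3\bar z_2^{\,2}).\tag{6}$$
Let $\zeta=e^{2\pi i/N}$. The orthogonal map $U$ that multiplies each $z_l$ by $\zeta^{c_l}$ and fixes $v'$ has order $N$ and preserves $\kappa$.

Conversely, let $G$ be orthogonal and preserve $\kappa$. All terms of (6) after the first are harmonic. So the Laplacian of $\kappa$ is $(2d+8)\theta$ plus a multiple of $|v|^2$, and $G$ preserves $\theta$. It therefore preserves the $z_0$-axis and each $z_l$-plane. Replacing $G$ by $-G$ if necessary, we may assume that it fixes $z_0$. On each plane it acts by $z_l\mapsto\alpha_lz_l$ or by $z_l\mapsto\alpha_l\bar z_l$, with $|\alpha_l|=1$.

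The harmonic terms of (6) have distinct multidegrees in $(z_0,\dots,z_r)$, so each is preserved. The $l$th term of the sum forces the planes occurring in it to be all rotated or all reflected. In either case it gives $\alpha_l=\alpha_{l_1}\alpha_{l_2}\alpha_{l_3}$, where $\alpha_0=1$. By induction, all planes are of the same type and $\alpha_l=\alpha_1^{c_l}$. The term $\operatorname{Re}(z_r^4)$ now gives $\alpha_1^N=1$. Reflections would change the sign of the last term, so they do not occur. Thus every orthogonal symmetry of $\kappa$ multiplies $z_0z_1$ by a power of $\zeta$.

Let $(\kappa_{abce})$ be the symmetric tensor of the quartic form $\kappa$. Let $\ell$ be the complex-valued linear function on symmetric matrices with $\ell(vv^T)=z_0z_1$. Put
$$P(X)=\operatorname{tr}X^2-\operatorname{tr}X+\epsilon\sum\kappa_{abce}X_{ab}X_{ce},$$
$$f_0(X,Y)=P(X)-P(Y)+\operatorname{Im}\big(e^{\pi i/N}\,\overline{\ell(X)}\,\ell(Y)\big).$$
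For small $\epsilon>0$ this defines a regular convex quadratic pair.

Let $(A,B)$ be a self-duality. Setting $X=0$ or $Y=0$ shows that $A$ and $B$ preserve $P$. They preserve its linear part, so they are congruences by orthogonal matrices. Evaluating $P$ at $vv^T$ shows that these matrices preserve $\kappa$. Hence $\ell\circ A=\zeta^b\ell$ and $\ell\circ B=\zeta^c\ell$ for some integers $b,c$.

Since $\ell$ takes all complex values, the condition on the bilinear term is equivalent to $b-c\equiv1\pmod N$. Then $b+c$ is odd, and $AB$ has order at least $N$. Taking $B=I$ and for $A$ the congruence by $U$ gives a self-duality of order $2N$. This proves the claim.

It remains to construct short chains. Fix an integer $\nu\ge1$, and let $N/4\ge3^\nu$. First list $1,2,\dots,3^\nu$, obtaining each entry after 3 by adding 1 and 0 to its predecessor. Write $N/4$ in base $3^\nu$ and start from the leading digit. For each further digit, triple $\nu$ times and then add that digit if it is nonzero. The resulting chain has
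$$r\le3^\nu+\Big(1+\frac1\nu\Big)\log_3\frac N4.$$
For large $d$, choose the largest power of two $N$ for which the right side is at most $(d-1)/2$. The claim gives
$$\liminf_{d\to\infty}\frac{\log_3\rho_2(\mathbb S^d_+)}d\ge\frac{\nu}{2(\nu+1)}.$$
Letting $\nu\to\infty$ completes the proof. □

## 6. Special Cases

(i) Let $k=1$, $C_1=C_2=R^n$, $E=D=\{0\}$ and $f=\frac12x^TH_1x+x^TMy-\frac12y^TH_2y$, with $H_1,H_2$ positive definite and with Taylor terms. Apply the singular value decomposition to $H_1^{-1/2}MH_2^{-1/2}$. Each singular value $\tau>0$ gives a constituent $\frac12x^2+\tau xy-\frac12y^2$ of rank 4. Each zero singular value gives two one-dimensional constituents dual to each other. By Theorem 4.1, the pair is always self-dual. It has a skew-symmetric form exactly when every nonzero singular value has even multiplicity.

(ii) The cones $L^n$ with $n\ge3$ and $\mathbb S^d_+$ with $d\ge2$ have automorphisms of every finite order. By Theorem 3.1, each of $2,4,8,\dots$ is the rank of a smooth regular convex pair over these cones. So the bounds in Theorem 5.1(II) and (III) do not extend to general smooth kernels.

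(iii) Over $R^n_+$, the bound $2^{\lfloor\log_2n\rfloor+1}$ holds without regularity if $f,g,h$ are polynomials. Pass to an odd power $\sigma$ of a self-duality whose permutation of the $2n$ coordinates has order a power of two, say $\rho\le2n$. Then $\Lambda=\sigma^\rho$ is a positive diagonal matrix that preserves the data and commutes with $\sigma$. A polynomial invariant under $\Lambda$ is invariant under all its real powers, monomial by monomial. A compact set mapped onto itself by $\Lambda$ is fixed pointwise. Hence $\sigma\Lambda^{-1/\rho}$ is a self-duality of order $\rho$.

The bound is attained by linear programs. Replace $\frac12|x|^2-\frac12|y|^2$ in (4) by $\sum_j(x_j-y_j)$. This again forces $A$ and $B$ to be permutation matrices, and Lemma 2.1 applies.

## 7. Conclusions

Skew-symmetry is not necessary for self-duality of higher-order multiobjective symmetric programs, even after a change of variables. For regular pairs, the possible ranks over a cone are determined by its automorphisms, and a pair is self-dual exactly when its double has a skew-symmetric form. For regular quadratic pairs, the largest rank has been found exactly over orthants and second-order cones, and up to a subexponential factor over semidefinite cones. We have not determined the exact value of $\rho_2(\mathbb S^d_+)$, or whether Theorem 4.2 holds without regularity.
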